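# Perturbation Sequences for SPSA with Measurement Reuse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The one-measurement SPSA algorithm of Abdulla and Bhatnagar subtracts the previous measurement from the current one. It was designed for independent symmetric perturbations. We keep the recursion fixed and ask which other perturbation sequences make it converge, and how fast.

For strictly convex objectives with bounded gradient and Hessian, and power-law step-sizes obeying summability conditions, we give an exact criterion. A deterministic $\pm1$ sequence yields convergence w.p. 1 from every starting point if and only if those successive differences that receive infinite total step-size span the parameter space. No mean-zero, orthogonality or averaging property is needed. Among sequences whose differences span in every window of fixed length, even the limit law is the same, given i.i.d. noise, a nondegenerate minimum and step-sizes for which noise dominates bias.

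Dependent magnitudes, on the other hand, improve the rate. We construct one random sequence with which the recursion, projected onto a compact convex set, attains the minimax mean square error $O(k^{-(s-1)/s})$ on strongly convex objectives of every Hölder smoothness $s\ge2$. Here the noise is i.i.d., the dimension is fixed, and the step-sizes are tuned to the function class.

## 1 INTRODUCTION

Simultaneous Perturbation Stochastic Approximation (SPSA) minimizes a function $L$ on $\mathbb R^p$ from noisy measurements, using two per iteration (Spall 1992) or one (Spall 1997). The algorithm SPSA2-1UR of (Abdulla and Bhatnagar 2006) makes one measurement and subtracts the preceding one. The same device is now studied as residual feedback (Zhang, Zhou, Ji, and Zavlanos 2022; Chen, Tang, and Li 2022; Ye and Chang 2025). These works use independent perturbations. The best mean square rate we know of for such a recursion, under additive noise, is $k^{-2/3}$.

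Reuse couples consecutive perturbations, so their order matters. Abdulla and Bhatnagar treat this as an obstacle. They note that with the Hadamard perturbations of (Bhatnagar, Fu, Marcus, and Wang 2003) a cross term need not average out, and for that case they change the algorithm. Other work on deterministic perturbations likewise imposes averaging or orthogonality conditions (Xiong, Wang, and Fu 2002; Chandramouli et al. 2017; Prashanth et al. 2018). Markovian perturbations with mean zero are treated, for noise-free measurements, in (Lauand and Meyn 2026).

We ask what the coupling does when the algorithm is left unchanged. For sign perturbations it always produces descent, and this leads to a necessary and sufficient condition for convergence (cf. Section 2). In a range of step-sizes it has no effect on the limit law (cf. Section 3). With unequal magnitudes it can cancel the bias to every order (cf. Section 4). For example, preceding each Bernoulli vector $\xi$ by either $-\xi$ or $2\xi$, on a fair coin toss, gives the rate $k^{-4/5}$ for strongly convex objectives with five derivatives. Section 5 evaluates the constants.

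The minimax rates themselves are classical. They are reached by inserting finite-difference weights or kernels in the estimator (Fabian 1967; Polyak and Tsybakov 1990; Dippon 2003; Akhavan, Pontil, and Tsybakov 2020; Pachal, Bhatnagar, and Prashanth 2022). Our point in Section 4 is that SPSA2-1UR generates such weights from the order of its perturbations alone.

We now fix notation. Let $g=\nabla L$, let $\Delta_k^{-1}$ be the componentwise inverse of the perturbation $\Delta_k$, and put $b_k=a_k/c_k$. Let $\Pi$ be the projection onto a closed convex set $\Theta$. **Except in Lemma 1, Lemma 6 and Theorem 3(a), $\Theta=\mathbb R^p$ and there is no projection.**

**Algorithm 1 (SPSA2-1UR)** *For $k\ge1$,*
$$y_k=L(\theta_k+c_k\Delta_k)+\epsilon_k,\qquad \theta_{k+1}=\Pi\big(\theta_k-b_k(y_k-y_{k-1})\Delta_k^{-1}\big).\tag{1}$$

The starting point $\theta_1\in\Theta$ is deterministic. The first stored value $y_0$ is measured with $\theta_0=\theta_1$, $c_0=c_1$ and $\Delta_0=(1,\dots,1)^T$.

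**Assumption 1** *$a_k=ak^{-\alpha}$ and $c_k=ck^{-\gamma}$, where $a,c,\gamma>0$, $\alpha\le1$, $\alpha-\gamma>\frac12$ and $\alpha+2\gamma>1$.*

Thus $\sum a_k=\infty$, $\sum b_k^2<\infty$ and $\sum a_kc_k^2<\infty$. Also $\beta=\alpha-2\gamma$ is positive, and each of $1/k,\ a_k,\ b_k,\ c_k$ is at most a constant times the next.

**Assumption 2** *There is a filtration $\{\mathcal F_k\}$ such that $\Delta_k,\Delta_{k+1},\epsilon_0,\dots,\epsilon_{k-1}$ are $\mathcal F_k$-measurable, $E(\epsilon_k|\mathcal F_k)=0$ and $E(\epsilon_k^2|\mathcal F_k)\le\sigma^2$.*

This allows an adversary to choose each perturbation using all earlier measurements except the latest.

**Assumption 3** *$L$ is twice continuously differentiable, $|g|\le K$ on $\Theta$, and $\|\nabla^2L\|\le K$ on $\mathbb R^p$. When $\Theta=\mathbb R^p$, also $L(\theta)\to\infty$ as $|\theta|\to\infty$, and $g$ has a single zero $\theta^*$.*

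The gradient bound replaces the customary assumption that the iterates stay bounded. We write $|\cdot|$ for the Euclidean norm, $\|X\|_2=(E|X|^2)^{1/2}$ and $H=\nabla^2L(\theta^*)$. Constants $C$ do not depend on the iteration index or on $\theta_1$.

## 2 ALGORITHM SPSA2-1UR WITH ARBITRARY SIGNS

Put $r_k=y_k-y_{k-1}$ and $h_k=y_k-L(\theta_k)$. The first lemma is not restricted to signs.

**Lemma 1** *Let Assumptions 1–3 hold, with $|\Delta_{k,l}|\ge1$ for all $k,l$ and $\sup_kE|\Delta_k|^4<\infty$. Then $\|h_k-\epsilon_k\|_2\le Cc_k$, $\|r_k\|_2\le C$ and $\|\theta_{k+1}-\theta_k\|_2\le Cb_k$.*

*Proof:* Taylor's formula gives $|h_k-\epsilon_k|\le Kc_k|\Delta_k|+\frac K2c_k^2|\Delta_k|^2$. Next,
$$r_k=h_k-h_{k-1}+L(\theta_k)-L(\theta_{k-1}),\qquad |\theta_{k+1}-\theta_k|\le\sqrt p\,b_k|r_k|.\tag{2}$$
Hence $\|r_1\|_2\le C$, and $\|r_k\|_2\le C+K\sqrt p\,b_{k-1}\|r_{k-1}\|_2$ for $k\ge2$. Since $b_k\to0$, the sequence $\|r_k\|_2$ is bounded. □

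For the rest of this section and in Section 3, Assumptions 1–3 hold and $\Delta_k\in\{\pm1\}^p$, so that $\Delta_k^{-1}=\Delta_k$. Each measurement enters two updates. Summation by parts moves the difference from the measurements to the perturbations. Define
$$W_k=\Delta_k-\Delta_{k+1},\qquad z_k=\theta_k+b_kh_{k-1}\Delta_k,\qquad g_k=g(z_k).$$
These are all $\mathcal F_k$-measurable.

**Lemma 2** *We have*
$$z_{k+1}=z_k-a_k(\Delta_k^Tg_k+\delta_k)W_k-b_k\epsilon_kW_k+R_k,\tag{3}$$
*where $|\delta_k|\le Cc_k$ and $\|R_k\|_2\le Cb_k^2$. Further, $\|z_k-\theta_k\|_2+\|z_{k+1}-z_k\|_2\le Cb_k$.*

*Proof:* Substituting (2) in (1) gives
$$z_{k+1}=z_k-b_kh_kW_k-(b_k-b_{k+1})h_k\Delta_{k+1}-b_k\big(L(\theta_k)-L(\theta_{k-1})\big)\Delta_k .$$
The last two terms have $L^2$ norm $O(b_k^2)$, by Lemma 1 and because $b_k-b_{k+1}=O(b_k/k)$.

Write $h_k=\epsilon_k+c_k(\Delta_k^Tg(\theta_k)+\delta_k)$, so that $|\delta_k|\le Kpc_k/2$. Lemma 1 gives $\|z_k-\theta_k\|_2\le Cb_k$. Replacing $g(\theta_k)$ by $g_k$ therefore costs $O(a_kb_k)=O(b_k^2)$ in $L^2$. This proves (3), and the bound on $z_{k+1}-z_k$ follows from it. □

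As $\sum b_k^2<\infty$, the series $\sum|z_k-\theta_k|^2$, $\sum|z_{k+1}-z_k|^2$, $\sum|R_k|$ and $\sum b_k\epsilon_kW_k$ all converge a.s.

The matrices $W_k\Delta_k^T$ in (3) need not have an average. They do satisfy
$$W_k\Delta_k^T+\Delta_kW_k^T=W_kW_k^T+\Delta_k\Delta_k^T-\Delta_{k+1}\Delta_{k+1}^T.\tag{4}$$
Thus the symmetric part is a square plus a telescoping term. The stationary form of this identity is familiar from temporal difference learning, see (Liu and Olshevsky 2021). We use it along each sample path.

**Lemma 3** *W.p. 1, $L(z_k)$ converges and $\sum_ka_k(W_k^Tg_k)^2<\infty$.*

*Proof:* Put $u_k=W_k^Tg_k$. By (3) and Taylor's formula,
$$L(z_{k+1})\le L(z_k)-a_ku_k(\Delta_k^Tg_k+\delta_k)-b_k\epsilon_ku_k+K|R_k|+\tfrac K2|z_{k+1}-z_k|^2.$$
By (4), $2u_k\Delta_k^Tg_k=u_k^2+(\Delta_k^Tg_k)^2-(\Delta_{k+1}^Tg_k)^2$. Also $|u_k\delta_k|\le\frac14u_k^2+\delta_k^2$, and
$$\big|a_k(\Delta_{k+1}^Tg_k)^2-a_{k+1}(\Delta_{k+1}^Tg_{k+1})^2\big|\le C(a_k-a_{k+1})+Ca_k|z_{k+1}-z_k|.$$
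Hence $\Lambda_k=L(z_k)-\frac12a_k(\Delta_k^Tg_k)^2$ satisfies
$$\Lambda_{k+1}\le\Lambda_k-\tfrac14a_ku_k^2+\omega_k,\qquad\omega_k=\chi_k-b_k\epsilon_ku_k,$$
where $\chi_k\ge0$ and $E\chi_k\le C(b_k^2+a_kc_k^2)$.

The martingale $\sum b_k\epsilon_ku_k$ is bounded in $L^2$, so $\sum\omega_k$ converges a.s. The sequence $\Lambda_k+\sum_{j<k}(\frac14a_ju_j^2-\omega_j)$ is nonincreasing, and $\Lambda_k$ is bounded below. It follows that $\sum a_ku_k^2<\infty$ and that $\Lambda_k$ converges. Finally, $L(z_k)-\Lambda_k\to0$. □

The differences $W_k$ lie in the finite set $\mathcal W=\{0,\pm2\}^p$. Let
$$S=\operatorname{span}\Big\{w\in\mathcal W:\ \sum_{k:\,W_k=w}a_k=\infty\Big\}.$$
Then $v\perp S$ if and only if $\sum_ka_k|v^TW_k|<\infty$.

Call the sequence *$N$-spanning* if $W_k,\dots,W_{k+N-1}$ span $\mathbb R^p$ for every $k$. There are finitely many possible windows, so in that case some $\kappa_0>0$ satisfies
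$$\sum_{j=k}^{k+N-1}W_jW_j^T\succeq\kappa_0I\quad\text{for all }k.\tag{5}$$

**Theorem 1** *Let Assumptions 1–3 hold, and let $\Delta_k\in\{\pm1\}^p$.*

*(a) If $L$ is strictly convex, then w.p. 1 the iterates converge to a point $\theta_\infty$ with $g(\theta_\infty)\perp S$.*

*(b) If $\{\Delta_k\}$ is deterministic and $v\perp S$ is a unit vector, there is a constant $C_v$, independent of $\theta_1$, such that*
$$P(\theta_k\to\theta^*)\le C_v/|v^T(\theta_1-\theta^*)|.$$

*(c) If $\{\Delta_k\}$ is $N$-spanning, then $\theta_k\to\theta^*$ w.p. 1, whether or not $L$ is convex.*

*In particular, for strictly convex $L$ and a deterministic sequence, $\theta_k\to\theta^*$ w.p. 1 from every starting point if and only if $S=\mathbb R^p$.*

*Proof:* (a) The argument adapts the one for free-steering relaxation methods (Ortega and Rheinboldt 1970). Fix a path on which Lemma 3 holds and the series listed after Lemma 2 converge. Since $L(z_k)$ converges, $\{z_k\}$ is bounded. Let $\bar z$ be a limit point and put $\bar g=g(\bar z)$. Then $L(z_k)\to L(\bar z)$.

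Let $\mathcal B$ be a closed ball about $\bar z$. As $\mathcal W$ is finite, if $\mathcal B$ is small enough then $|w^Tg|$ is bounded away from zero on $\mathcal B$ for each $w\in\mathcal W$ with $w^T\bar g\ne0$. Consequently,
$$|W_k^T\bar g|\le C'(W_k^Tg_k)^2\quad\text{whenever }z_k\in\mathcal B,\tag{6}$$
with $C'$ depending on $\bar z$ and $\mathcal B$. Suppose $z_m,\dots,z_{n-1}\in\mathcal B$. By (3) and (6),
$$|\bar g^T(z_n-z_m)|\le CC'\sum_{k\ge m}a_k(W_k^Tg_k)^2+K\Big|\sum_{k=m}^{n-1}(b_k\epsilon_kW_k-R_k)\Big|.\tag{7}$$
The right side tends to zero as $m\to\infty$, uniformly in $n$.

Assume that $z_k\notin\mathcal B$ infinitely often. Choose $m_j\to\infty$ with $z_{m_j}\to\bar z$, and let $n_j$ be the first exit from $\mathcal B$ after $m_j$. Since $z_{k+1}-z_k\to0$, a subsequence of $z_{n_j}$ converges to a boundary point $z'$ of $\mathcal B$. By (7), $\bar g^T(z'-\bar z)=0$. Strict convexity then gives $L(z')>L(\bar z)$, which contradicts $L(z_k)\to L(\bar z)$.

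Thus $z_k$ eventually stays in every small ball about $\bar z$, and so $\theta_k\to\bar z$. By (6) and Lemma 3, $\sum a_k|W_k^T\bar g|<\infty$. That is, $\bar g\perp S$.

(b) Sum (3) and use Lemma 2. For every $n$,
$$E|v^T(\theta_n-\theta_1)|\le C\sum_ka_k|v^TW_k|+C\Big(\sum_kb_k^2\Big)^{1/2}+C\sum_kb_k^2=:C_v<\infty.$$
Fatou's lemma gives $|v^T(\theta^*-\theta_1)|\,P(\theta_k\to\theta^*)\le C_v$.

(c) By (5),
$$\kappa_0|g_k|^2\le\sum_{j=k}^{k+N-1}\big(2(W_j^Tg_j)^2+C|z_j-z_k|^2\big).$$
Lemmas 2 and 3 therefore give $\sum a_k|g_k|^2<\infty$ a.s. The bounded sequence $\{z_k\}$ thus has a stationary limit point, which must be $\theta^*$. Hence $L(z_k)\to L(\theta^*)$. As $\theta^*$ is the unique global minimizer, $z_k\to\theta^*$. □

A periodic sequence is $N$-spanning for some $N$ exactly when its values do not lie in one affine hyperplane. Otherwise $S\neq\mathbb R^p$. The shortest period that works is therefore $p+1$.

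The rows of the Hadamard design $\hat H$ in (Abdulla and Bhatnagar 2006) may be cycled **in any order**. Indeed, its columns are linearly independent and have zero sums, so $\hat Hv$ can be a constant vector only if $v=0$. The cross term noted by those authors does bias the gradient estimate, but it does not prevent convergence.

## 3 ASYMPTOTIC NORMALITY AND COMPARISON

Both of our limit theorems use the following assumption and lemma. The lemma is a standard linearization step, proved in Appendix 1.

**Assumption 4** *The $\epsilon_k$ are i.i.d. with mean $0$ and variance $\sigma^2>0$, and are independent of the perturbations.*

**Lemma 4** *Let $t_n=tn^{-\alpha}$ and $\tau_n=n^{-\beta/2}$. Let $B_n$ be deterministic matrices whose products $\Phi_{n,m}=B_{n-1}\cdots B_m$ satisfy*
$$\|\Phi_{n,m}\|\le C\exp\Big(-\kappa\sum_{j=m}^{n-1}t_j\Big),\tag{8}$$
*where $\kappa,t>0$, and $\kappa t>\beta/2$ if $\alpha=1$. Suppose*
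$$x_{n+1}=B_nx_n+f_n+e_n,\qquad\tilde x_{n+1}=B_n\tilde x_n+f_n,\qquad\tilde x_1=0.$$
*Assume that $E|\tilde x_n|=O(\tau_n)$ and $|e_n|\le t_n\eta_n(|x_n|+\tau_n)+e_n'$, where $\eta_n\to0$ a.s., $e_n'\ge0$ and $Ee_n'=o(t_n\tau_n)$. Then $(x_n-\tilde x_n)/\tau_n\to0$ in probability.*

**Theorem 2** *Let Assumptions 1, 3 and 4 hold, with $H\succ0$, $\alpha<1$ and $\gamma>\alpha/4$. For every deterministic $N$-spanning sign sequence,*
$$k^{\beta/2}(\theta_k-\theta^*)\xrightarrow{D}\mathcal N\big(0,\ ac^{-2}\sigma^2H^{-1}\big).$$

*Proof:* Put $x_k=z_k-\theta^*$, $B_k=I-a_kW_k\Delta_k^TH$ and $T_k=a_k/c_k^2$. By (3),
$$x_{k+1}=B_kx_k-b_k\epsilon_kW_k+e_k,\qquad|e_k|\le Ca_k|g_k-Hx_k|+Ca_kc_k+|R_k|.$$
Theorem 1(c) gives $g_k-Hx_k=o(|x_k|)$ a.s. Since $\gamma>\alpha/4$, we have $a_kc_k+b_k^2=o(a_k\tau_k)$. Thus $e_k$ is as required in Lemma 4, with $t_k=a_k$ and $f_k=-b_k\epsilon_kW_k$.

Define $Q_k=H^{-1}+a_k\Delta_k\Delta_k^T$. Expanding the product, and using (4) and $a_k-a_{k+1}=O(a_k^2)$, we obtain
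$$B_kQ_kB_k^T+a_kW_kW_k^T=Q_{k+1}+O(a_k^2).\tag{9}$$
This relation yields both stability and the covariance.

For stability, iterate (9) $N$ times and use (5). For some $\kappa_1>0$ and all large $k$,
$$\Phi_{k+N,k}Q_k\Phi_{k+N,k}^T=Q_{k+N}-a_k\sum_{j=k}^{k+N-1}W_jW_j^T+O(a_k^2)\preceq(1-\kappa_1a_k)Q_{k+N}.$$
Hence $\|Q_{k+N}^{-1/2}\Phi_{k+N,k}Q_k^{1/2}\|^2\le1-\kappa_1a_k$. The matrices $Q_k$ and $Q_k^{-1}$ are bounded, so (8) follows.

The covariance $\Sigma_k$ of $\tilde x_k$ obeys $\Sigma_{k+1}=B_k\Sigma_kB_k^T+\sigma^2T_ka_kW_kW_k^T$. Put $Y_k=\Sigma_k-\sigma^2T_kQ_k$. By (9),
$$Y_{k+1}=B_kY_kB_k^T+O\big(T_k(a_k^2+1/k)\big).$$
The last term is $o(a_kT_k)$ because $\alpha<1$. By (8) and Chung's lemma (cf. Appendix 1), $Y_k=o(T_k)$. Therefore $\Sigma_k/T_k\to\sigma^2H^{-1}$.

Finally, $\tilde x_k=-\sum_{j<k}\Phi_{k,j+1}b_jW_j\epsilon_j$ is a weighted sum of i.i.d. variables. Chung's lemma also gives $\sum_{j<k}\|\Phi_{k,j+1}\|^4b_j^4=O(a_kT_k^2)$. So the largest weight is $o(\sqrt{T_k})$, and Lindeberg's theorem applies. Lemma 4 and the bound $\|z_k-\theta_k\|_2=O(b_k)=o(\tau_k)$ complete the proof. □

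The step-size range is nonempty: $\alpha=0.9$, $\gamma=0.3$ is an example. The limit is exactly the one in (Abdulla and Bhatnagar 2006) for independent Bernoulli perturbations and $\alpha<1$. Theorem 2 shows that it holds even for sequences with no long-run averages.

When $W_k\Delta_k^T$ does have an average $A$, identity (4) says that the noise covariance is proportional to $A+A^T$. This is the balance under which a nonreversible diffusion keeps its invariant law (Hwang, Hwang-Ma, and Sheu 1993). Measurement reuse enforces it automatically.

## 4 SPSA2-1UR WITH BLOCK PERTURBATIONS

Descent can fail when magnitudes vary. For $p=1$ and perturbations alternating between $1$ and $2$, the average of $(\Delta_k^{-1}-\Delta_{k+1}^{-1})\Delta_k$ is $-\frac14$, so the leading drift points uphill. Negative weights of this kind are what extrapolation needs.

Let $\rho=(\rho_1,\dots,\rho_N)$ be a random vector with $|\rho_j|\ge1$ and all moments finite.

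**Algorithm 2 (block perturbations)**

1. *For each $n\ge1$, independently draw $\xi_n$ uniformly from $\{\pm1\}^p$ and a copy $(\rho_{n,1},\dots,\rho_{n,N})$ of $\rho$.*
2. *Run recursion (1) with $\Delta_{(n-1)N+j}=\rho_{n,j}\xi_n$, $1\le j\le N$.*

There is still one measurement and one update per iteration, and one stored measurement. With the convention $1/\rho_{N+1}=0$, define
$$w_j=\frac1{\rho_j}-\frac1{\rho_{j+1}},\qquad m_i=E\sum_{j=1}^Nw_j\rho_j^i,\qquad V=E\Big(\rho_1^{-2}+\sum_{j=1}^Nw_j^2\Big).$$
The number $m_1$ will be the gain on the gradient, and $m_3,m_5,\dots$ the bias coefficients. Blocks of length two suffice to cancel all of the latter.

**Lemma 5** *For each $J\in\{2,3,\dots,\infty\}$ there is a random variable $\varrho$, with values $-(-2)^j$ for $0\le j<J$ and all moments finite, such that $\rho=(\varrho,1)$ has $m_1>0$ and $m_{2i+1}=0$ for $1\le i<J$.*

*Proof:* We use extrapolation weights on geometric nodes, as in (Seeley 1964). Expand the entire function
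$$\psi(t)=\prod_{1\le n<J}(1-4^{-n}t)=\sum_{0\le j<J}(-1)^j\pi_jt^j,$$
where $\pi_0=1$ and $\pi_j>0$. Put
$$Z=\sum_{1\le j<J}\frac{\pi_j}{|1+(-2)^j|},\qquad\Gamma=\frac3{1+2Z}.$$
Since $Z\le\psi(-1)-1\le e^{1/3}-1<1$, we have $\Gamma>1$. Let $\varrho=-(-2)^j$ with probability $P_j$, where
$$P_0=\frac{\Gamma-1}2,\qquad P_j=\frac{\Gamma\pi_j}{|1+(-2)^j|}\quad(j\ge1).$$
These are positive and sum to $1$. All moments of $\varrho$ are finite because $\psi$ is entire.

Here $w_1=1/\varrho-1$ and $w_2=1$. For $j\ge1$, the sign of $1+(-2)^j$ is $(-1)^j$. Therefore
$$m_{2i+1}=1+E(1-\varrho)\varrho^{2i}=1+2P_0+\Gamma\sum_{1\le j<J}(-1)^j\pi_j4^{ij}=\Gamma\psi(4^i).$$
This is positive for $i=0$ and vanishes for $1\le i<J$. □

For $J=2$, $\varrho$ equals $-1$ or $2$ with probability $\frac12$ each. For $J=\infty$, one law satisfies the moment conditions of the next theorem **for every $s$**. Below, $L^{(i)}(\theta)[u^i]$ denotes the $i$th derivative in direction $u$.

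**Theorem 3** *Let $s\ge2$, $\alpha=1$ and $\gamma=1/(2s)$, so that $\beta=(s-1)/s$. Run Algorithm 2 under Assumptions 3 and 4, with $m_1>0$ and $m_i=0$ for all odd $i$ with $1<i<s$. Put $\hat a=am_1/N$.*

*(a) Let $\Theta$ be compact, and let $L$ be $\mu_0$-strongly convex on $\Theta$ with minimizer $\theta^*$ there. Suppose that*
$$\Big|L(\theta+u)-\sum_{0\le i<s}\frac{L^{(i)}(\theta)[u^i]}{i!}\Big|\le K|u|^s\qquad(\theta\in\Theta,\ u\in\mathbb R^p).\tag{10}$$
*If $\hat a\mu_0\ge1$, then for all $k\ge1$,*
$$E|\theta_k-\theta^*|^2\le Ck^{-(s-1)/s},$$
*where $C$ depends on $L$ only through $K$ and $\mu_0$.*

*(b) Let $\Theta=\mathbb R^p$, let $s$ be an integer, and let $L^{(s)}$ be bounded and continuous. Then $\theta_k\to\theta^*$ w.p. 1. If also $\hat aH\succ\frac\beta2I$, then $k^{\beta/2}(\theta_k-\theta^*)\xrightarrow{D}\mathcal N(\mu,M)$, where*
$$\mu=-\hat ac^{s-1}\big(\hat aH-\tfrac\beta2I\big)^{-1}d,\qquad M=\frac{NV}{m_1^2}\,\hat a^2c^{-2}\sigma^2(2\hat aH-\beta I)^{-1},$$
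$$d=\frac{m_s}{m_1\,s!}\,E\big(\xi_1L^{(s)}(\theta^*)[\xi_1^s]\big).$$

For Gaussian noise, no algorithm has worst-case mean square error of smaller order than $k^{-(s-1)/s}$ over strongly convex Hölder classes (Polyak and Tsybakov 1990). The order in (a) is therefore optimal.

### 4.1 Convergence Analysis

Let $\vartheta_n=\theta_{(n-1)N+1}$. Write $\bar a_n,\bar b_n,\bar c_n$ for the step-sizes at index $nN$. Let $\mathcal G_n$ be generated by the first $n-1$ blocks and by $\epsilon_0,\dots,\epsilon_{(n-1)N}$. Put $D_n=\sum_kb_kr_k\Delta_k^{-1}$, the sum being over block $n$. The next lemma is proved in Appendix 2.

**Lemma 6** *In either case of Theorem 3,*
$$D_n=\bar a_nF_n(\vartheta_n)+\bar b_n\zeta_n+\bar a_n\mathcal M_n+R_n',\tag{11}$$
*where*
$$F_n(x)=\bar c_n^{-1}E\Big(\xi_1\sum_jw_j\big(L(x+\bar c_n\rho_j\xi_1)-L(x)\big)\Big).$$
*Both $\zeta_n$ and $\mathcal M_n$ are $\mathcal G_{n+1}$-measurable and have conditional mean zero given $\mathcal G_n$. The sequence $\{\zeta_n\}$ is stationary and 1-dependent, with covariance $\sigma^2VI$. Also $\|\mathcal M_n\|_2\le C$ and $E|R_n'|\le C\bar b_n^2$.*

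*Proof of Theorem 3:* Expand $L$ in the definition of $F_n$, noting that (10) holds in both cases with a suitable constant. The term of order $i$ is
$$\frac{m_i\bar c_n^{\,i-1}}{i!}\,E\big(\xi_1L^{(i)}(x)[\xi_1^i]\big).$$
It vanishes for even $i$ by symmetry, and for odd $i$ with $1<i<s$ by hypothesis. For $i=1$ it equals $m_1g(x)$. Hence
$$|F_n(x)-m_1g(x)|\le C\bar c_n^{\,s-1}\qquad(x\in\Theta).\tag{12}$$
Put $x_n=\vartheta_n-\theta^*$. Note that $m_1\bar a_n=\hat a/n$, that $\bar c_n^{\,s-1}=c^{s-1}(nN)^{-\beta/2}$, and that $\bar b_n^2=a^2c^{-2}(nN)^{-1-\beta}$.

(a) Let $p_k=b_kr_k\Delta_k^{-1}$. Projection is nonexpansive, so
$$|\theta_{k+1}-\theta^*|^2\le|\theta_k-\theta^*|^2-2p_k^T(\theta_k-\theta^*)+|p_k|^2.$$
Within block $n$, $|\theta_k-\vartheta_n|$ is at most the sum of the earlier $|p_j|$ in that block. Summing over the block gives
$$|x_{n+1}|^2\le|x_n|^2-2x_n^TD_n+\Big(\sum_k|p_k|\Big)^2.$$
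Let $U_n=E|x_n|^2$. Strong convexity gives $x_n^Tg(\vartheta_n)\ge\mu_0|x_n|^2$, and $x_n$ is bounded. By Lemma 1, (11) and (12),
$$U_{n+1}\le\Big(1-\frac{2\hat a\mu_0}n\Big)U_n+Cn^{-1-\beta/2}\sqrt{U_n}+Cn^{-1-\beta}\le\Big(1-\frac1n\Big)U_n+Cn^{-1-\beta}.$$
Multiplying by $n$ and summing gives $nU_{n+1}\le C\sum_{j\le n}j^{-\beta}\le Cn^{1-\beta}$. By Lemma 1, the other iterates in block $n$ differ from $\vartheta_n$ by $O(\bar b_n)$ in $L^2$. This proves (a).

(b) Now $\vartheta_{n+1}=\vartheta_n-D_n$. By Taylor's formula, (11) and (12),
$$L(\vartheta_{n+1})\le L(\vartheta_n)-\frac{\hat a}n|g(\vartheta_n)|^2+\omega_n,$$
$$\omega_n=-g(\vartheta_n)^T(\bar b_n\zeta_n+\bar a_n\mathcal M_n)+C\big(\bar a_n\bar c_n^{\,s-1}+|R_n'|+|D_n|^2\big).$$
The series $\sum\omega_n$ converges a.s. As in Lemma 3, $L(\vartheta_n)$ converges and $\sum|g(\vartheta_n)|^2/n<\infty$. As in Theorem 1(c), $\vartheta_n\to\theta^*$. Lemma 1 gives $\theta_{k+1}-\theta_k\to0$ a.s., so $\theta_k\to\theta^*$ a.s.

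Carry the Taylor expansion to order $s$. Continuity of $L^{(s)}$ and dominated convergence give
$$F_n(\vartheta_n)=m_1\big(Hx_n+o(|x_n|)+\bar c_n^{\,s-1}(d+o(1))\big)\quad\text{a.s.}$$
We apply Lemma 4 with $t_n=1/n$, $B_n=I-\hat aH/n$, $\kappa=\hat a\lambda_{\min}(H)$ and
$$f_n=-\frac{\hat a}n\bar c_n^{\,s-1}d-\bar b_n\zeta_n-\bar a_n\mathcal M_n.$$
The remainder $R_n'$ is admissible, since $E|R_n'|=O(n^{-1-\beta})$.

Split $\tilde x_n$ according to the three terms of $f_n$, and use Chung's lemma in an eigenbasis of $H$.

- The first part is deterministic. Multiplied by $(nN)^{\beta/2}$, it tends to $\mu$.
- The second part is centered. Its covariance, multiplied by $(nN)^\beta$, tends to $a^2c^{-2}\sigma^2VN^{-1}(2\hat aH-\beta I)^{-1}=M$.
- The third part has orthogonal increments with second moments $O(n^{-2})$, so it is $o(\tau_n)$ in $L^2$.

In particular, $E|\tilde x_n|=O(\tau_n)$. In the second part, the weight of $\zeta_j$ divided by $\tau_n$ has norm at most $C(j/n)^{\kappa-\beta/2}j^{-1/2}$. This tends to zero uniformly in $j<n$, so Lindeberg's condition holds.

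A centered 1-dependent array is asymptotically normal if it satisfies Lindeberg's condition, the sums of its variances are bounded, and the variance of its row sums converges to a positive limit (Orey 1958). The second requirement holds here because the $\zeta_j$ are uncorrelated. Apply this theorem to each nonzero linear functional, and then use Lemma 4. This gives the claim for $\vartheta_n$. Since $\bar b_n=o(\tau_n)$, it holds for all $\theta_k$. □

### 4.2 What the Cancellation Requires

Reuse, division by $\Delta_k$ and dependence are all needed for this cancellation, as the scalar case shows. Let $p=1$, and let $\{\Delta_k\}$ be stationary and bounded away from zero, with all moments finite. Freeze $\theta$ and $c_k=c$. For polynomial $L$, the mean gradient estimate is
$$\sum_{i\ge1}\nu_i\,\frac{c^{i-1}L^{(i)}(\theta)}{i!},\qquad\nu_i=E\big((\Delta_1^{-1}-\Delta_2^{-1})\Delta_1^i\big).$$
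For Algorithm 2, started at a uniformly random position in a block, $\nu_i=m_i/N$ for odd $i$ and $\nu_i=0$ for even $i$. For the one- and two-measurement estimates of Spall, the third coefficient is $E\Delta_1^2>0$ for every sequence.

**Proposition 1** *In this scalar setting, suppose that $\nu_1\ne0$.*

*(a) If the $\Delta_k$ are independent, then $\nu_3$ and $\nu_4$ cannot both vanish. If they are also symmetric, then $\nu_3>0$.*

*(b) If $|\Delta_1|$ takes at most $J$ values, then $\nu_3,\nu_5,\dots,\nu_{2J+1}$ cannot all vanish.*

*(c) If the estimate multiplies by $\Delta_k$ instead of dividing, and the $\nu_i$ are redefined accordingly, then $\nu_3>0$.*

*Proof:* (a) With $\lambda=E\Delta_1^{-1}$, we have $\nu_i=E\big(\Delta_1^{i-1}(1-\lambda\Delta_1)\big)$. Hence
$$\nu_3-\lambda\nu_4=E\big(\Delta_1^2(1-\lambda\Delta_1)^2\big).$$
This vanishes only if $\lambda\Delta_1=1$ a.s., and then $\nu_1=0$. Symmetry gives $\lambda=0$.

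(b) If the magnitudes are $x_1,\dots,x_J$, the odd polynomial $x\prod_j(x^2-x_j^2)$ vanishes at $\Delta_1$ and has a nonzero linear term. So $\nu_1$ is a linear combination of $\nu_3,\dots,\nu_{2J+1}$.

(c) Convexity of $x^4$ gives $4(\Delta_1-\Delta_2)\Delta_1^3\ge\Delta_1^4-\Delta_2^4$, strictly unless $\Delta_1=\Delta_2$. The right side has mean zero. If $\Delta_1=\Delta_2$ a.s., then $\nu_1=0$. □

By (b), Lemma 5 uses the fewest possible magnitudes. By (c), the cancellation is unavailable in the multiplicative form of residual feedback.

## 5 NUMERICAL EXAMPLE

Table 1 evaluates the constants of Theorem 3 from their formulas. It does not report simulations. The third column is the factor in the covariance $M$ at a given effective step-size $\hat a$.

**Table 1: Constants and Rates for Four Sequences**

| Block $\rho$ | $m_1$ | $NV/m_1^2$ | Admissible $s$ | Mean square error |
|---|---|---|---|---|
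| $(1)$, the original algorithm | $1$ | $2$ | $s\le3$ | $k^{-2/3}$ at $s=3$ |
| $(1,-1,1,\dots)$, length $N$ | $2N-1$ | $\frac{2N}{2N-1}$ | $s\le3$ | $k^{-2/3}$ at $s=3$ |
| $(\varrho,1)$, $J=2$ | $3/2$ | $10/3$ | $s\le5$ | $k^{-4/5}$ at $s=5$ |
| $(\varrho,1)$, $J=\infty$ | $\approx1.233$ | $\approx4.33$ | all | $k^{-(s-1)/s}$ |

For $J=\infty$, $\varrho$ takes the values $-1$, $2$ and $-4$ with probabilities of about $0.395$, $0.597$ and $0.008$. Larger magnitudes occur about once in $10^4$ blocks.

The first row recovers the factor $2$ of (Abdulla and Bhatnagar 2006), who ask whether averaging older measurements could reduce it. The second row brings it arbitrarily close to $1$ without storing any older measurement. The mean $\mu$ is unchanged, since there $m_3=m_1$. For $N=2$ this sequence is the antithetic one that (Lauand and Meyn 2026) use without reuse. No block of signs has a factor below $1$, because $m_1^2\le NV$ by the Cauchy–Schwarz inequality.

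## 6 FUTURE DIRECTIONS

We do not know whether Theorem 1(a) survives without the condition $\alpha+2\gamma>1$. In Theorem 3 the perturbation law can be chosen independently of $s$, but $\gamma$ cannot, and the dependence of the constants on $p$ has not been optimized. It would also be of interest to find the block law with the smallest asymptotic error for a given $s$.

## Appendix 1

We use the following form of the lemma of (Chung 1954). Let $\lambda,q>0$ and $D\ge0$. Put $\lambda'=\lambda$ if $0<\alpha<1$ and $\lambda'=\lambda-q$ if $\alpha=1$, and assume $\lambda'>0$. If $u_n\ge0$ and
$$u_{n+1}\le\big(1-(\lambda+o(1))n^{-\alpha}\big)u_n+(D+o(1))n^{-\alpha-q},$$
then $\limsup n^qu_n\le D/\lambda'$. If the recursion holds with equality, then $n^qu_n\to D/\lambda'$, and in that case $u_n$ and $D$ may have either sign.

*Proof of Lemma 4:* Introduce the norms
$$|x|_n=\sup_{m\ge n}|\Phi_{m,n}x|\exp\Big(\kappa\sum_{j=n}^{m-1}t_j\Big).$$
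By (8), $|x|\le|x|_n\le C|x|$. Also $|B_nx|_{n+1}\le e^{-\kappa t_n}|x|_n$.

Put $u_n=|x_n-\tilde x_n|_n$. Choose $\kappa'\in(0,\kappa)$, with $\kappa't>\beta/2$ if $\alpha=1$. Take $\delta>0$ small and $m$ large, and let $\Omega_m=\{\sup_{n\ge m}\eta_n\le\delta\}$. On $\Omega_m$, for $n\ge m$,
$$u_{n+1}\le(1-\kappa't_n)u_n+C\delta t_n(|\tilde x_n|+\tau_n)+Ce_n'.$$
Let $X_n$ solve this recursion with equality on the whole sample space, starting from $X_m=0$. Then on $\Omega_m$,
$$u_n\le u_m\prod_{j=m}^{n-1}(1-\kappa't_j)+X_n.$$
The product is $o(\tau_n)$. Chung's lemma gives $\limsup EX_n/\tau_n\le C'\delta$, with $C'$ independent of $m$ and $\delta$. By Markov's inequality, for any $\varepsilon>0$,
$$\limsup_nP(u_n>\varepsilon\tau_n)\le P(\Omega_m^c)+2C'\delta/\varepsilon.$$
Let $m\to\infty$ and then $\delta\to0$. □

## Appendix 2

*Proof of Lemma 6:* Fix $n$ and put $k_0=(n-1)N$. Drop the index $n$ from $\vartheta_n,\xi_n,\rho_{n,j}$ and the barred step-sizes, and let $w_j$ be computed from this block.

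Replacing each $b_{k_0+j}$ by $\bar b$ changes $D_n$ by $O(\bar b/n)=O(\bar b^2)$ in $L^1$, by Lemma 1. Since $\sum_jw_j=1/\rho_1$, summation by parts gives
$$\sum_{j=1}^N\frac{r_{k_0+j}}{\rho_j}=\sum_{j=1}^Nw_j\big(y_{k_0+j}-L(\vartheta)\big)-\frac{y_{k_0}-L(\vartheta)}{\rho_1}.\tag{13}$$

For $1\le j\le N$, the point measured at time $k_0+j$ differs from $\vartheta+\bar c\rho_j\xi$ by
$$\theta_{k_0+j}-\vartheta+(c_{k_0+j}-\bar c)\rho_j\xi,$$
whose $L^2$ norm is $O(\bar b)$. The segment between the two points lies within distance $C|\rho_j|$ of $\Theta$, so $|g|\le C|\rho_j|$ on it. By the Cauchy–Schwarz inequality,
$$E\big|y_{k_0+j}-L(\vartheta+\bar c\rho_j\xi)-\epsilon_{k_0+j}\big|\le C\bar b.$$
As $|w_j|\le2$, making these replacements in (13) changes $D_n$ by a further $O(\bar b^2)$ in $L^1$.

For the stored measurement, write $y_{k_0}-L(\vartheta)=\epsilon_{k_0}+\bar c\,\chi$. The variable $\chi$ is $\mathcal G_n$-measurable. Lemma 1 gives $\|\chi\|_2\le C(1+\bar b/\bar c)\le C$.

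We obtain (11) with
$$\zeta_n=\xi\Big(\sum_jw_j\epsilon_{k_0+j}-\frac{\epsilon_{k_0}}{\rho_1}\Big),$$
$$\mathcal M_n=\frac\xi{\bar c}\sum_jw_j\big(L(\vartheta+\bar c\rho_j\xi)-L(\vartheta)\big)-F_n(\vartheta)-\frac{\chi\,\xi}{\rho_1}.$$
The vector $\xi$ is symmetric. It is independent of $\mathcal G_n$, the current multipliers and the current noise, taken jointly. Together with the definition of $F_n$, this shows that both terms have conditional mean zero.

Assumption 3 bounds the first term of $\mathcal M_n$ by $C\sum_j\rho_j^2$, and so $\|\mathcal M_n\|_2\le C$. Finally, $\zeta_n$ is a fixed function of block $n$ and of $\epsilon_{k_0},\dots,\epsilon_{k_0+N}$. Hence $\{\zeta_n\}$ is stationary and 1-dependent, and its covariance is $\sigma^2VI$. □
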